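# Pontryagin's principle under polyconvex gradient restrictions: a short proof with finitely additive multipliers and a counterexample to integrable ones

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper deals with first-order optimality conditions for the Dieudonné-Rashevsky type problem

$$(\mathrm P)\qquad F(x,u)=\int_\Omega f(s,x(s),u(s))\,ds\longrightarrow\inf!\,;\quad (x,u)\in W_0^{1,p}(\Omega,\mathbb R^n)\times L^p(\Omega,\mathbb R^{nm})\,; \tag{1.1}$$

$$Jx(s)=u(s)\in \mathrm K\cap \mathrm P\quad\text{for almost all } s\in\Omega\subset\mathbb R^m. \tag{1.2}$$

Here $n,m\geqslant2$ and $m<p<\infty$. The set K is a convex body and P is compact and polyconvex. The integrand is polyconvex, with a continuously differentiable convex representative subject to growth conditions (Assumptions 2.2.).

The main result of [Wagner 13b], Theorem 4.3., attaches to every global minimizer a number $\lambda_0\geqslant0$ and functions $y^{(r)}\in L^{p/(p-r)}$ which satisfy a maximum condition $(\mathcal M)$ and a canonical equation $(\mathcal K)$.$^{01)}$ Our aim is a simpler proof. It turns out that the statement must be corrected first.

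- **As printed, the theorem holds trivially.** It does not require the multipliers to be nonzero, and $\lambda_0=0$, $y^{(r)}=0$ satisfy both conditions.
- **With nontrivial multipliers, the theorem is false.** This is the intended reading: the original proof claims nontriviality, and Proposition 4.4. of that paper relies on it. For all $n,m\geqslant2$, we give admissible data for which every set of multipliers with $y^{(r)}\in L^1$ vanishes (Theorem 4.1.). So we do not prove the theorem in this form, and no such proof exists.
- **With multipliers in $(L^\infty)^*$, the theorem is true under the original assumptions.** Conditions $(\mathcal M)$ and $(\mathcal K)$ keep their form, the test functions in $(\mathcal K)$ are Lipschitz, and the multipliers are nontrivial (Theorem 3.2.).

The proof of the corrected theorem takes about a page. It treats (1.2) as the single inclusion of the vector of minors of $Jx$ in a convex set, and separates an open convex set from a linear subspace. It needs no penalty term, no Lyusternik theorem and no approximating problems. The same separation shows exactly when multipliers with $\lambda_0>0$ exist in the original Lebesgue spaces (Proposition 3.3.).

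The ingredients have known sources. The separation follows the classical scheme of Dubovitskii and Milyutin.$^{02)}$ The use of the minors as additional controls, and the form of the conditions, are due to Wagner.$^{03)}$ For convex gradient restrictions, multipliers in $(L^\infty)^*$ are well established.$^{04)}$ The counterexample uses a phenomenon familiar from mass transport, where the optimal flux may concentrate on a null set.$^{05)}$ We know of no earlier statement of Theorem 3.2. for polyconvex restrictions, nor of Theorem 4.1.

*Section 2* collects two facts about minors and the assumptions. *Section 3* states and proves the optimality conditions. *Section 4* contains the counterexample and locates a gap in the original argument.

### Notations.

$W_0^{1,\infty}(\Omega,\mathbb R^n)$ is the space of Lipschitz functions vanishing on $\partial\Omega$, and $Jx$ is the Jacobi matrix of $x$. The value of $y\in(L^\infty)^*$ at $h$ is $\langle y,h\rangle$. An integrable function $y$ is identified with the functional $h\mapsto\int_\Omega y\cdot h\,ds$. The symbol $(\forall)$ means "for almost all".

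---

$^{01)}$ Numbered references are to the version of 30 August 2013. There is a revised version [Wagner 14a], which according to [Wagner 14b], Section 1, still has $y^{(1)}\in L^{p/(p-1)}$. We have not examined its hypotheses.

$^{02)}$ [Dubovitskii/Milyutin 65].

$^{03)}$ [Wagner 13a] and [Wagner 13b].

$^{04)}$ See [Azevedo/Santos 17], [Rodrigues/Santos 18], Theorem 5, and [Azevedo/Rodrigues/Santos 22], where they are obtained by penalization and a passage to the limit. As we recall it, [Wagner 99] already uses such multipliers for Dieudonné-Rashevsky type problems.

$^{05)}$ Cf. [Bouchitté/Buttazzo 01].

## 2. Polyconvexity and the control problem.

### a) The vector of minors.

Put $k=\min(n,m)$. For $v\in\mathbb R^{nm}$ and $1\leqslant r\leqslant k$, let $T_r(v)\in\mathbb R^{\sigma(r)}$ list the $(r,r)$-minors of $v$, with order and signs fixed and $T_1(v)=v$. Write $T(v)=(T_1(v),\dots,T_k(v))\in\mathbb R^\tau$. Elements of $\mathbb R^\tau$ are split accordingly as $V=(V_1,\dots,V_k)$.

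A function is *polyconvex* if it equals $g\circ T$ with $g$ convex. A set is *polyconvex* if it equals $T^{-1}(\mathrm Q)$ with Q convex. We call $g$ and Q *convex representatives*.

**Lemma 2.1. (Two properties of the minors)**

*1) $\int_\Omega T(Jx)\,ds=0$ for all $x\in W_0^{1,\infty}(\Omega,\mathbb R^n)$.*

*2) If $\mathrm O\subseteq\mathbb R^{nm}$ is open and the convex set $\mathrm S\subseteq\mathbb R^\tau$ contains $T(\mathrm O)$, then $T(\mathrm O)\subseteq\operatorname{int}(\mathrm S)$.*

**Proof.** 1) Let $x$ be smooth with compact support. Up to sign, a minor of $Jx$ times the volume form is the differential of a form $x_{i_1}dx_{i_2}\wedge\dots\wedge dx_{i_r}\wedge ds_{j_1}\wedge\dots\wedge ds_{j_{m-r}}$. Its integral vanishes by Stokes' theorem. The general case follows by approximation in $W^{1,m}$, under which the minors converge in $L^1$.

2) Suppose that $v\in\mathrm O$ and $T(v)\notin\operatorname{int}(\mathrm S)$. A supporting hyperplane gives $\ell\neq0$ such that $\ell\cdot T$ has a local maximum at $v$. This polynomial is affine in each single entry, hence harmonic, hence constant by the maximum principle. But the minors have no constant terms, and different minors share no monomial. So $\ell=0$, a contradiction. ■

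Part 2) is needed only for the counterexample.

### b) Basic assumptions.

The following are Assumptions 3.1. and 3.4. of [Wagner 13b], except that we do not need the continuity of $A_0$ required there.

**Assumptions 2.2. (Data of (P))**

*1) $n,m\geqslant2$, $m<p<\infty$, and $\Omega\subset\mathbb R^m$ is the closure of a bounded strongly Lipschitz domain.*

*2) K is a convex body with $0\in\operatorname{int}(\mathrm K)$. The set P is nonempty, compact and polyconvex, and Q is a compact convex representative of P.*

*3) $f(s,\xi,v)=g(s,\xi,T(v))$, where $g(s,\xi,V)$ is measurable in $s$, continuously differentiable in $(\xi,V)$ and convex in $V$.*

*4) For almost all $s$, all $(\xi,V)$ and $1\leqslant r\leqslant k$,*

$$|g|\leqslant A_0(s)+R_0,\qquad|\nabla_\xi g|\leqslant A_1(s)+R_1,\qquad|\nabla_{V_r}g|\leqslant A_r(s)+R_r. \tag{2.1}$$

*Here $A_r\in L^{p/(p-r)}(\Omega)$ and $R_r=B(\xi)+C\big(1+\sum_{j=1}^k|V_j|^{(p-r)/j}\big)$ for $0\leqslant r\leqslant k$, where $C>0$ and $B$ is bounded on bounded sets.*

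On bounded sets of $(\xi,V)$, the function $g$ and its gradient are thus dominated by an integrable function of $s$. This justifies every differentiation under the integral sign below.

### c) Reformulation of the problem.

Define the convex sets

$$\mathrm S=(\mathrm K\times\mathbb R^{\tau-nm})\cap\mathrm Q,\qquad \mathrm Z=\{\,z\in L^\infty(\Omega,\mathbb R^\tau)\mid z(s)\in\mathrm S\ \ (\forall)\,s\in\Omega\,\}. \tag{2.2}$$

Since Q is bounded, Z is exactly the set of test controls $z=(u,w_2,\dots,w_k)$ in the maximum condition of [Wagner 13b]. Since K is bounded, feasible states are Lipschitz. Writing $F(x)$ for $F(x,Jx)$, we see that (P) is the problem

$$F(x)\longrightarrow\inf!\,;\qquad x\in W_0^{1,\infty}(\Omega,\mathbb R^n)\,;\qquad T(Jx)\in\mathrm Z. \tag{2.3}$$

Given a minimizer $(x^*,u^*)$, put $z^*=T(u^*)=(u^*,w_2^*,\dots,w_k^*)$. Let $g_\xi^*(s)$ and $g_V^*(s)$ be the partial gradients of $g$ at $(s,x^*(s),z^*(s))$. For $\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^n)$, define the linear maps

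$$L\varphi=DT(u^*)\,J\varphi,\qquad \delta F(\varphi)=\frac{d}{dt}F(x^*+t\varphi)\Big|_{t=0}=\int_\Omega\big(g_\xi^*\cdot\varphi+g_V^*\cdot L\varphi\big)\,ds. \tag{2.4}$$

Note that $L\varphi\in L^\infty(\Omega,\mathbb R^\tau)$.

## 3. The first-order necessary optimality conditions.

### a) The special case $n=m=2$.

Here $T(v)=(v,\det v)$, and Theorem 3.2. below takes the following form.

**Theorem 3.1. (Pontryagin's principle for $n=m=2$)** *Let Assumptions 2.2. hold with $n=m=2$, and let $(x^*,u^*)$ be a global minimizer of (P). Then there are $\lambda_0\geqslant0$, $y^{(1)}\in L^\infty(\Omega,\mathbb R^4)^*$ and $y^{(2)}\in L^\infty(\Omega,\mathbb R)^*$, not all zero, such that*

$$\begin{aligned}&\lambda_0\int_\Omega\big(g(s,x^*,u,w_2)-g(s,x^*,u^*,\det u^*)\big)\,ds-\langle y^{(1)},u-u^*\rangle\\&\qquad+\langle y^{(2)},\,w_2-\det u^*-\operatorname{cof}u^*\cdot(u-u^*)\rangle\geqslant0\qquad\forall\,(u,w_2)\in\mathrm Z\,;\\ &\lambda_0\int_\Omega g_\xi^*\cdot\varphi\,ds+\langle y^{(1)},J\varphi\rangle=0\qquad\forall\,\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^2).\end{aligned}$$

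### b) The theorems for general dimensions.

**Theorem 3.2. (Pontryagin's principle with finitely additive multipliers)** *Let Assumptions 2.2. hold, and let $(x^*,u^*)$ be a global minimizer of (P). Then there are $\lambda_0\geqslant0$ and $y^{(r)}\in L^\infty(\Omega,\mathbb R^{\sigma(r)})^*$, $1\leqslant r\leqslant k$, not all zero, such that*

$$\begin{aligned}(\mathcal M)\quad&\lambda_0\int_\Omega\big(g(s,x^*,z)-g(s,x^*,z^*)\big)\,ds-\langle y^{(1)},u-u^*\rangle\\&\quad+\sum_{r=2}^k\langle y^{(r)},\,w_r-w_r^*-DT_r(u^*)(u-u^*)\rangle\geqslant0\qquad\forall\,z=(u,w_2,\dots,w_k)\in\mathrm Z\,;\\(\mathcal K)\quad&\lambda_0\int_\Omega g_\xi^*\cdot\varphi\,ds+\langle y^{(1)},J\varphi\rangle=0\qquad\forall\,\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^n).\end{aligned}$$

If $y^{(r)}\in L^{p/(p-r)}$ for all $r$, then $(\mathcal K)$ extends by density to $\varphi\in W_0^{1,p}$. With $\varphi=x-x^*$, the two conditions are then those of [Wagner 13b], (4.4) and (4.5). The next statement describes when this happens in the regular case. Put $\mathrm E=\prod_{r=1}^kL^{p/r}(\Omega,\mathbb R^{\sigma(r)})$.

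**Proposition 3.3. (Multipliers in Lebesgue spaces)** *Under the assumptions of Theorem 3.2., conditions $(\mathcal M)$ and $(\mathcal K)$ can be satisfied with $\lambda_0>0$ and $y^{(r)}\in L^{p/(p-r)}$, $1\leqslant r\leqslant k$, if and only if there is $c\geqslant0$ such that*

$$\delta F(\varphi)+c\,\operatorname{Dist}_{\mathrm E}(z^*+L\varphi,\mathrm Z)\geqslant0\qquad\forall\,\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^n). \tag{3.1}$$

For the pointwise condition we use the Yosida-Hewitt decomposition.$^{06)}$ Every $y\in(L^\infty)^*$ is the sum of a function $y_a\in L^1$ and a singular functional $y_s$. Singular means that there are measurable sets $\mathrm N_j$ with $|\mathrm N_j|\to0$ such that, for each $j$, $y_s$ annihilates all functions vanishing on $\mathrm N_j$.

**Theorem 3.4. (Pointwise maximum condition)** *For almost all $s\in\Omega$ and all $V\in\mathrm S$, the integrable parts of the multipliers from Theorem 3.2. satisfy*

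$$\begin{aligned}(\mathcal{MP})\quad&\lambda_0\big(g(s,x^*(s),V)-g(s,x^*(s),z^*(s))\big)-y_a^{(1)}(s)\cdot(V_1-u^*(s))\\&\quad+\sum_{r=2}^ky_a^{(r)}(s)\cdot\big(V_r-w_r^*(s)-DT_r(u^*(s))(V_1-u^*(s))\big)\geqslant0.\end{aligned}$$

### c) Proof of Pontryagin's principle.

We use the Hahn-Banach theorem in the following form.$^{07)}$

(HB) *If a nonempty open convex subset A of a real normed space does not meet the linear subspace M, then some continuous linear functional vanishes on M and is negative on A.*

**Proof of Theorem 3.2.**

• **Step 1.** *The multipliers $y^{(r)}$ are merged into a single functional.* Given $\lambda_0\geqslant0$ and $y=(y^{(1)},\dots,y^{(k)})$, define $\eta,\mu\in L^\infty(\Omega,\mathbb R^\tau)^*$ by

$$\langle\eta,h\rangle=\langle y^{(1)},h_1\rangle-\sum_{r=2}^k\langle y^{(r)},h_r-DT_r(u^*)h_1\rangle,\qquad\mu=\eta-\lambda_0\,g_V^*. \tag{3.2}$$

This triangular substitution is inverted by

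$$\eta=\mu+\lambda_0\,g_V^*,\qquad\langle y^{(1)},h_1\rangle=\langle\eta,DT(u^*)h_1\rangle,\qquad y^{(r)}=-\eta_r\quad(r\geqslant2). \tag{3.3}$$

So $(\lambda_0,y)\leftrightarrow(\lambda_0,\mu)$ is a linear bijection. The left-hand side of $(\mathcal M)$ equals

$$\lambda_0\int_\Omega\big(g(s,x^*,z)-g(s,x^*,z^*)-g_V^*\cdot(z-z^*)\big)\,ds-\langle\mu,z-z^*\rangle.$$

The integral is nonnegative by convexity of $g$. It is $o(t)$ when $z$ is replaced by $z^*+t(z-z^*)\in\mathrm Z$ and $t\downarrow0$. Hence $(\mathcal M)$ is equivalent to

$$\langle\mu,z-z^*\rangle\leqslant0\qquad\forall\,z\in\mathrm Z. \tag{3.4}$$

By (3.3), $\langle y^{(1)},J\varphi\rangle=\langle\eta,L\varphi\rangle$. Hence $(\mathcal K)$ is equivalent to

$$\lambda_0\,\delta F(\varphi)+\langle\mu,L\varphi\rangle=0\qquad\forall\,\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^n). \tag{3.5}$$

It remains to find $(\lambda_0,\mu)\neq0$ with $\lambda_0\geqslant0$ which satisfies (3.4) and (3.5).

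• **Step 2.** *The case $\operatorname{int}(\mathrm S)=\emptyset$.* Then S lies in a hyperplane with normal $\ell\neq0$. Take $\lambda_0=0$ and let $\mu$ be the constant function $\ell$. Then (3.4) holds with equality. By Lemma 2.1., 1), $\int_\Omega\ell\cdot T(u^*+tJ\varphi)\,ds=0$ for all $t$. Differentiation at $t=0$ gives (3.5).

• **Step 3.** *The case $\operatorname{int}(\mathrm S)\neq\emptyset$.* Now Z has interior points in $L^\infty$, namely the constants with values in $\operatorname{int}(\mathrm S)$. In $\mathbb R\times L^\infty(\Omega,\mathbb R^\tau)$, consider

$$\mathrm A=\{(\varrho,h)\mid\varrho<0,\ z^*+h\in\operatorname{int}(\mathrm Z)\},\qquad\mathrm M=\{(\delta F(\varphi),L\varphi)\mid\varphi\in W_0^{1,\infty}(\Omega,\mathbb R^n)\}. \tag{3.6}$$

The set A is nonempty, open and convex, and M is a linear subspace.

We claim that they are disjoint. Let $z^*+L\varphi\in\operatorname{int}(\mathrm Z)$. Since $T$ is a polynomial map and $u^*$, $J\varphi$ are bounded,

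$$T(u^*+tJ\varphi)=(1-t)\,z^*+t\,(z^*+L\varphi+e_t)\qquad\text{with}\quad\|e_t\|_{L^\infty}=O(t). \tag{3.7}$$

For small $t>0$, the right-hand side is a convex combination of two elements of Z. Thus $x^*+t\varphi$ is feasible in (2.3), and minimality gives $\delta F(\varphi)\geqslant0$. This proves the claim.

By (HB), there is $(\lambda_0,\mu)\neq0$ which vanishes on M and is negative on A. The first property is (3.5). A convex set with interior points lies in the closure of its interior, so the second property gives

$$\lambda_0\,\varrho+\langle\mu,z-z^*\rangle\leqslant0\qquad\forall\,\varrho\leqslant0\quad\forall\,z\in\mathrm Z.$$

Taking $z=z^*$ yields $\lambda_0\geqslant0$, and taking $\varrho=0$ yields (3.4). ■

**Proof of Proposition 3.3.** The function $u^*$ is bounded, $g_V^*\in\mathrm E^*$ by (2.1), and $L^{p/(p-r)}\subseteq L^{p/(p-1)}$. Hence (3.2) and (3.3) show that $y\in\mathrm E^*=\prod_rL^{p/(p-r)}$ if and only if $\mu\in\mathrm E^*$.

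Assume (3.1). Then M misses the open convex set

$$\{(\varrho,h)\in\mathbb R\times\mathrm E\mid\varrho+c\operatorname{Dist}_{\mathrm E}(z^*+h,\mathrm Z)<0\}.$$

This set contains $(\varrho,z-z^*)$ for all $\varrho<0$ and $z\in\mathrm Z$. So (HB) gives $\lambda_0>0$ and $\mu\in\mathrm E^*$ with (3.4) and (3.5).

Conversely, let (3.4) and (3.5) hold with $\mu\in\mathrm E^*$ and, after scaling, $\lambda_0=1$. For every $z\in\mathrm Z$,

$$\delta F(\varphi)=-\langle\mu,z^*+L\varphi-z\rangle-\langle\mu,z-z^*\rangle\geqslant-\|\mu\|_{\mathrm E^*}\,\|z^*+L\varphi-z\|_{\mathrm E}.$$

This is (3.1). ■

**Proof of Theorem 3.4.** By taking unions, choose sets $\mathrm N_j$ which serve all $y_s^{(r)}$ at once. Fix $V\in\mathrm S$ and a measurable set $\mathrm B\subseteq\Omega\setminus\mathrm N_j$. Insert into $(\mathcal M)$ the function equal to $V$ on B and to $z^*$ elsewhere. The singular parts contribute nothing, so the left-hand side of $(\mathcal{MP})$ has a nonnegative integral over B.

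Since B and $j$ are arbitrary, $(\mathcal{MP})$ holds a. e. for this $V$. It therefore holds, off one null set, for all $V$ in a countable dense subset of S. Continuity in $V$ extends it to all of S. ■

### d) Remarks.

**Remark 3.5. (The regular case)** Suppose that $z^*+L\varphi\in\operatorname{int}(\mathrm Z)$ for some $\varphi$. Then $\lambda_0>0$ in Theorem 3.2. Otherwise, (3.4) and (3.5) would say that $\mu\neq0$ attains its maximum over Z at this interior point.

**Remark 3.6. (Local minimizers)** Minimality was used only along the rays $x^*+t\varphi$ with small $t$. The results therefore also hold for local minimizers with respect to the $W^{1,\infty}$-norm.

---

$^{06)}$ [Yosida/Hewitt 52], Sections 1 and 2.

$^{07)}$ [Rudin 91], Theorem 3.4 (a), with one of the two sets a subspace.

## 4. A problem without integrable multipliers.

### a) The counterexample.

Let $n,m\geqslant2$ and $m<p<\infty$ be arbitrary. Write $s=(s',s_m)$ and take

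$$\Omega=[-1,1]^m,\qquad\mathrm K=\mathrm P=[-1,1]^{nm},\qquad f(s,\xi,v)=\mathbb 1_{\{s_m>0\}}\,v_{1m}. \tag{4.1}$$

These data satisfy Assumptions 2.2. and all assumptions of [Wagner 13b]. For instance, one may take $A_r=0$, $g(s,\xi,V)=f(s,\xi,V_1)$ and

$$\mathrm Q=\mathrm K\times[-R,R]^{\tau-nm},\qquad R>k!\,. \tag{4.2}$$

Put $d(s')=1-\max_{j<m}|s_j|$ and

$$x_1^*(s)=d(s')\,(1-|s_m|),\qquad x_2^*=\dots=x_n^*=0,\qquad u^*=Jx^*. \tag{4.3}$$

**Theorem 4.1. (Nonexistence of integrable multipliers)** *For the data (4.1), the pair $(x^*,u^*)$ is a global minimizer of (P). Let Q and $g$ be any representatives allowed by Assumptions 2.2. If $\lambda_0\geqslant0$ and $y^{(r)}\in L^1(\Omega,\mathbb R^{\sigma(r)})$, $1\leqslant r\leqslant k$, satisfy $(\mathcal M)$ and $(\mathcal K)$, then $\lambda_0=0$ and all $y^{(r)}$ vanish.*

**Proof.**

• **Step 1.** *The restriction is inactive almost everywhere.* For almost all $s$,

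$$\Big|\frac{\partial x_1^*}{\partial s_j}\Big|\leqslant1-|s_m|<1\quad(j<m),\qquad\Big|\frac{\partial x_1^*}{\partial s_m}\Big|=d(s')<1.$$

So $x^*$ is feasible and $u^*(s)\in\operatorname{int}(\mathrm K)$ a. e. Since $T(\mathrm K)\subseteq\mathrm S$, Lemma 2.1., 2) gives $z^*(s)\in\operatorname{int}(\mathrm S)$ a. e.

• **Step 2.** *Optimality.* Integration with respect to $s_m$ gives, for every $x\in W_0^{1,\infty}(\Omega,\mathbb R^n)$,

$$F(x)=-\int_{[-1,1]^{m-1}}x_1(s',0)\,ds'. \tag{4.4}$$

If $x$ is feasible, then $x_1$ vanishes on $\partial\Omega$ and has Lipschitz constant at most 1 in each coordinate direction. Hence $x_1(s',0)\leqslant d(s')=x_1^*(s',0)$, and $F(x)\geqslant F(x^*)$.

• **Step 3.** *The multipliers vanish.* By (3.2), $\mu$ is an integrable function. Insert into (3.4) functions equal to a constant $V\in\mathrm S$ on a measurable set and to $z^*$ elsewhere. As in the proof of Theorem 3.4., we obtain

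$$\mu(s)\cdot(V-z^*(s))\leqslant0\qquad(\forall)\,s\in\Omega\quad\forall\,V\in\mathrm S.$$

Since $z^*(s)$ is an interior point of S, it follows that $\mu=0$.

Now (3.5) reads $\lambda_0\,\delta F=0$. As $F$ is linear, $\delta F(x^*)=F(x^*)=-\int d(s')\,ds'<0$. Therefore $\lambda_0=0$, and (3.3) gives $y=0$. ■

Since $L^{p/(p-r)}\subset L^1$, this refutes Theorem 4.3. of [Wagner 13b] with nontrivial multipliers. It also refutes Proposition 4.4. there, which asserts $\lambda_0>0$. The hypothesis of that proposition holds for the choice (4.2), because all minors of $u^*$ of order at least two vanish.

### b) Remarks on the example.

**Remark 4.2. (The true multiplier)** The example is not degenerate. For $\varphi=-x^*$ we have $z^*+L\varphi=0\in\operatorname{int}(\mathrm Z)$, so Remark 3.5. applies. For $m=2$, one may take $\lambda_0=1$ and

$$\langle\mu,h\rangle=-\lim_{N}\ \frac N2\int_{\{|s_2|<1/N\}}s_1\,h_{11}(s)\,ds.$$

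Here the limit is taken along a free ultrafilter, and $h_{11}$ is the component of $h$ in the position of $v_{11}$. Condition (3.4) follows from $-s_1(z_{11}-u_{11}^*)\leqslant|s_1s_2|$. Condition (3.5) follows from (4.4) and integration by parts in $s_1$. This multiplier is carried by arbitrarily thin strips around the line $s_2=0$.

**Remark 4.3. (A continuous integrand)** The jump of $f$ is not essential. Let $\Gamma\subset[0,1]$ be the Cantor set and $\gamma$ the Cantor function, extended by constants. Keep K and P, and take

$$\Omega=[-1,1]^{m-1}\times[-1,2],\qquad f=\gamma(s_m)\,v_{1m},\qquad x_1^*=d(s')\big(1-\operatorname{Dist}(s_m,\Gamma)\big).$$

Then $F(x)=-\iint x_1(s',t)\,d\gamma(t)\,ds'$. Since $\Gamma$ is a closed null set carrying $d\gamma$, the three steps of the proof apply as before.

**Remark 4.4. (The gap in the original argument)** The separation in [Wagner 13b] rests on Proposition 4.8. there, an estimate of the same kind as (3.1). Step 4.1. of its proof takes a point in the intersection of two sets $\mathrm C$ and $\mathrm C_\eta$. Each set is defined by the existence of a representing control, and the proof uses the same control for both. The definitions do not provide this. In effect, the step assumes that a K-valued control within $L^p$-distance $\eta$ of a gradient is also within distance $\eta$ of a K-valued gradient. By Proposition 3.3. and Theorem 4.1., the estimate (3.1) fails for the data (4.1).
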